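# Ranked Bandits with Exp3 Can Take Factorial Time to Learn a Diverse Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ranked Bandits Algorithm (RBA) learns a ranking of $k$ out of $n$ documents by running one bandit algorithm per rank. It is usually understood as an online simulation of the greedy algorithm. We show that with Exp3 at its standard tuning, this simulation can take time factorial in $k$, even for i.i.d. users who click without noise.

Suppose each user wants one topic, and the topics have popularities $p_1>p_2>\cdots$. Assume that the popularities decay slowly, that the top three are polynomially close, and that each topic has polynomially many documents. We show that at long horizons $T$ the regret of RBA is $\sqrt T\prod_{j<k}p_j/(p_j-p_{j+1})$, up to polynomial factors. A Zipf tail makes this $k!\sqrt T$. If users may want two topics, RBA can stay within $\epsilon$ of its worst-case ratio $1-1/e$ at horizons $k^{\Theta(k)}$, although the greedy ranking satisfies every user and has margins $k^{-O(1/\epsilon)}$. In contrast, when each user wants one topic, an algorithm that couples the ranks has regret $O(\sqrt{nT\log n})$, even if the topics are unknown and interests change.

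## 1. Introduction

A search engine that receives an ambiguous query should return results that cover its different meanings. Radlinski, Kleinberg and Joachims (2008) showed how to learn such rankings from clicks. Their Ranked Bandits Algorithm places a separate bandit algorithm at each rank. With Exp3, it collects at least $(1-1/e)OPT-O(k\sqrt{Tn\log n})$ clicks in expectation.

The factor $1-1/e$ is justified by the hardness of maximum coverage. However, many user populations are not hard. In the simulations of Radlinski et al., each user wants a single topic and the greedy ranking is optimal. One would expect RBA to approach $OPT$ on such populations, at a cost polynomial in $k$ and in the inverse gaps between topics. We show that this expectation is wrong, and give three kinds of result.

First, we identify how errors propagate down the ranking. Suppose topic $j$ has been shown above rank $j$ in $D$ rounds, and topic $j+1$ never has. After $t$ rounds, the bandit at rank $j$ values these topics at $p_j(t-D)$ and $p_{j+1}t$. It therefore prefers topic $j+1$ until time $a_jD$, where
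$$a_j=\frac{p_j}{p_j-p_{j+1}}.$$
This leaves rank $j+1$ in the same position, with $D$ multiplied by about $a_j$. We prove that the regret of RBA with Exp3 is $a_1\cdots a_{k-1}\sqrt T$ up to polynomial factors (Theorems 1 and 2).

The lower bound assumes a long horizon, polynomially many documents per topic, and consecutive popularities within 5% of each other. It also uses inverse-polynomial near ties among the top three topics, which start the process. A single late-arriving topic can replace the near ties (Theorem 3).

Second, the loss can be as large as the worst-case guarantee permits. We construct a fixed population, with at most two topics per user, on which greedy is optimal and wins every step by an inverse-polynomial margin. At horizons $k^{\Theta(k)}$, RBA with Exp3 still obtains at most $(1-1/e+\epsilon)OPT$ (Theorem 4).

Third, Radlinski et al. asked whether coupling the ranks could speed up convergence. For users who each want one topic, we give a coupled algorithm with regret $O(\sqrt{nT\log n})$ against $OPT$ itself (Theorem 5). It needs no gaps, no stationarity and no knowledge of the topics. It tolerates click noise if the off-topic click rate is known.

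## 2. Related Work

RBA is due to Radlinski et al. (2008), and Streeter and Golovin (2008) independently gave a more general online greedy algorithm. Pasteris et al. (2024) reduced the additive term to $\tilde O(\sqrt{knT})$ with a different algorithm, keeping the approximation factor. Slivkins et al. (2013) studied convergence to the stronger greedy benchmark. They proved convergence for a contextual variant, without a rate, and gave an example on which other variants do worse in simulation. Tajdini et al. (2024) proved minimax lower bounds against a greedy benchmark for general submodular rewards with value feedback. In comparisons with other click-based learners, the overhead of ranked bandits is commonly put at a factor of $k$ (e.g. Katariya et al., 2016). We know of no earlier superpolynomial lower bound for RBA on populations with inverse-polynomial gaps.

The closest results concern learning in games. Wu et al. (2022) showed that dual averaging can need exponentially many rounds to remove iteratively dominated actions. Panageas et al. (2023) and Anagnostides et al. (2026) proved exponential lower bounds in potential games, for fictitious play and for follow-the-regularized-leader respectively. The idea that accumulated reward makes each stage longer than the previous one comes from this work. Those bounds use payoff matrices designed for the purpose. In our topic model the payoffs are dictated by a popularity vector shared by all ranks, and we obtain matching bounds as a function of that vector. Our notion of a regular run adapts the mean-based learners of Braverman et al. (2018).

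Regret against $OPT$ itself is understood under other assumptions. For stationary and independent clicks, the minimax rate is $\sqrt{nT}$ up to logarithms (Vial et al., 2022). Combes et al. (2015) treat stationary users with known topics. Oki and Sakaue (2024) obtain $T^{2/3}$ regret for stationary M$^\natural$-concave rewards, a class on which greedy is optimal. Our coupled algorithm uses the standard update for choosing $k$ arms with additive rewards (Uchiya et al., 2010; Kale et al., 2010; Audibert et al., 2014). What we add is that a fixed display order makes this update valid for redundant documents.

## 3. Problem Formalization

There are $n$ documents and rounds $t=0,\dots,T-1$. In each round we display $k$ documents in order. The user clicks on the first relevant one, if there is one, and a click gives payoff 1. Let $OPT$ be the largest expected total payoff of a fixed ranking. The *regret* $\mathrm{Reg}$ is $OPT$ minus the algorithm's expected total payoff.

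For the results on RBA, the documents form $m$ *classes* of $M$ documents each, and every user's relevant set is a union of classes. Users are drawn independently from distributions fixed in advance. The population is *static* if these distributions are all equal.

In the *topic model*, each user finds at most one class relevant, and we call the classes topics. A static topic model is described by popularities $p_1>\dots>p_m$, where $m>k$. We write
$$a_j=\frac{p_j}{p_j-p_{j+1}},\qquad \Lambda=a_1a_2\cdots a_{k-1}.$$

For the coupled algorithm we allow more. In the *noisy topic model*, topics have arbitrary sizes and the users' topics form an arbitrary fixed sequence. A user scans from the top until her first click. She clicks with probability $p_R$ on a document of her topic, and with probability $\nu\le p_R$ on any other, where $\nu<1$.

## 4. Learning Algorithms

### 4.1. Ranked Bandits Algorithm

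In RBA, an algorithm $\mathsf{MAB}_i$ proposes a document for rank $i$. If that document already appears above, it is replaced by another. The reward for proposing $d$ is $f_{it}(d)=1$ if $d$ is relevant and no document displayed above rank $i$ is relevant. Otherwise it is 0.

We allow any replacement rule that does not look at lower ranks or at the current or future users. The rule may know the population. Thus the ranks above $i$ never depend on the random choices of $\mathsf{MAB}_i$.

Exp3 keeps weights $w(d)$, initially 1, with sum $W$. It proposes $d$ with probability
$$x(d)=(1-n\eta)\,w(d)/W+\eta.$$
It then multiplies each $w(d)$ by $e^{\eta\hat f(d)}$, where $\hat f(d)=f(d)/x(d)$ for the proposed document and $\hat f(d)=0$ for the others. Note that $0\le\eta\hat f(d)\le1$.

We use the standard tuning $\eta=\sqrt{\ln n/((e-1)nT)}$, so $\eta\le T^{-1/2}$. In all our applications $n\eta\le1/2$. Against any fixed sequence of rewards, the expected regret of Exp3 is at most $2.63\sqrt{nT\ln n}$ (Auer et al., 2002).

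### 4.2. Sorted Bandits Algorithm

Our second algorithm keeps one vector of inclusion probabilities for the whole ranking. It always displays the chosen documents in order of their indices. Let $X=\{x\in[\eta,1]^n:\sum_dx_d=k\}$, and let $\mathrm{KL}$ denote unnormalized relative entropy.

**Algorithm 1** Sorted Bandits

1. Initialize $x_d\leftarrow k/n$ for every $d$. Repeat steps 2–5 in every round.
2. Draw a set of $k$ documents that contains each $d$ with probability $x_d$.
3. Display the set in increasing order of index, and record the click.
4. If $d$ is at rank $i$ and nothing above it was clicked, set $Y_d\leftarrow(1-\nu)^{k-i}(\mathbf 1\{d\text{ clicked}\}-\nu)$. Set $Y_d\leftarrow0$ for all other documents.
5. Set $\tilde x_d\leftarrow x_d\exp(\eta Y_d/x_d)$, then $x\leftarrow\arg\min_{y\in X}\mathrm{KL}(y,\tilde x)$.

Step 2 can be done by systematic sampling, and the projection in step 5 by scaling and clipping. Both take polynomial time.

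## 5. Theoretical Analysis

We begin with an upper bound for RBA in the topic model. We then establish two properties of Exp3, use them to prove the lower bounds, and finally analyze Sorted Bandits.

Throughout, $N_i(c,t)$ is the number of rounds before $t$ in which class $c$ is displayed in the top $i$ ranks.

### 5.1. An Upper Bound for the Topic Model

The offline problem in the static topic model is trivial: display topics $1,\dots,k$.

**Theorem 1.** *In the static topic model, if every $\mathsf{MAB}_i$ has expected regret at most $R$, then RBA satisfies*
$$\mathrm{Reg}\le R\sum_{i=1}^k\prod_{j=i}^{k-1}a_j.$$
*In particular, with Exp3 and $a_1,\dots,a_{k-1}\ge20$, we have $\mathrm{Reg}\le3\Lambda\sqrt{nT\ln n}$.*

*Proof.* Let $r_i$ be $T(p_1+\dots+p_i)$ minus the expected number of clicks in the top $i$ ranks. Then $r_1\le R$. Comparing $\mathsf{MAB}_i$ with a fixed document of topic $i$ gives
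$$r_i\le r_{i-1}+p_i\,\mathbf E N_{i-1}(i,T)+R.$$
Every round contributes a nonnegative amount to $r_{i-1}$. A round with topic $i$ in the top $i-1$ ranks contributes at least $p_{i-1}-p_i$. Hence $\mathbf EN_{i-1}(i,T)\le r_{i-1}/(p_{i-1}-p_i)$, and so $r_i\le a_{i-1}r_{i-1}+R$. Unrolling this recursion proves the theorem. □

The product in this bound looks like an artifact of the proof. We will see that it is attained.

### 5.2. The Behavior of Exp3

The *gain* of class $c$ at rank $i$ in a round is the probability, given the display, that the user finds $c$ relevant and finds nothing relevant above rank $i$. The *score* $S_i(c,t)$ is the sum of these gains over the rounds before $t$. Given $\theta>0$, class $c$ *trails* at rank $i$ in round $t$ if
$$S_i(c,t)<\max_{c'}S_i(c',t)-\theta t.$$

A run is *$(\theta,t_0,H)$-regular* if some of its rounds can be marked as *regular* so that:

- In a regular round, no rank displays a trailing class.
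- For every integer $t\in[t_0,H]$, at most $\theta t$ of the rounds before $t$ are not regular.

We will use Ville's inequality: a nonnegative supermartingale started at $y$ ever reaches $z$ with probability at most $y/z$.

**Lemma 1.** *Let $\theta,\zeta\in(0,1)$ and $L=\ln(16kn/(\theta\zeta))$. Suppose $t_0\le H\le T$ are integers and*
$$n\eta\le\frac{\theta}{16k},\qquad t_0\ge\frac{80L}{\theta^3\eta},\qquad M\ge\frac{4k^2\log_2(4H/t_0)}{\theta\zeta}.$$
*Then the run of RBA with Exp3 is $(\theta,t_0,H)$-regular with probability at least $1-\zeta$.*

*Proof.* We first count trailing proposals. Fix a rank $i$ and a document $d$ of class $c$. Let $\hat S(t)$ be the sum of the estimates $\hat f(d)$ made by $\mathsf{MAB}_i$ before round $t$.

Given the past and the current display above rank $i$, the variable $\eta\hat f(d)\in[0,1]$ has mean $\eta$ times the gain of $c$. For $|\lambda|\le1$ and $y\in[0,1]$ we have $e^{\lambda y}\le1+\lambda y+\lambda^2y$. Therefore
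$$\exp\big(\lambda\eta(\hat S(t)-S_i(c,t))-\lambda^2\eta t\big)$$
is a supermartingale. Take $\lambda=\pm\theta/4$. Except with probability $2kne^{-L}$, for all $i$, $d$ and $t$,
$$\eta\,|\hat S(t)-S_i(c,t)|\le\theta\eta t/4+4L/\theta.\tag{1}$$

Let $t_1=18L/(\theta^2\eta)$. If (1) holds and $t\ge t_1$, a document of a trailing class has at most $e^{-L}$ times the weight of a document of the leading class. The conditional probability $\pi_t$ that some rank proposes a trailing class is then at most $k(ne^{-L}+n\eta)\le\theta/8$.

Let $J_t$ count the rounds in $[t_1,t)$ with such a proposal. The process $\exp(J_t-(e-1)\sum_{t_1\le s<t}\pi_s)$ is a supermartingale. So, except with further probability $e^{-L}$, we have $J_t\le\theta t/4+L$ for all $t$. For $t\ge t_0$ we also have $t_1+1+L\le\theta t/4$. Hence at most $\theta t/2$ rounds before $t$ contain a trailing proposal. The failure probability so far is at most $\zeta/2$.

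Next we count replacements. Condition on all users and on all displays above rank $i$. Then $\mathsf{MAB}_i$ faces a fixed reward sequence that is constant on classes. By symmetry, it proposes any given document in any given round with probability at most $1/M$. A round therefore contains a replacement with probability at most $k^2/(2M)$.

By Markov's inequality, more than a $\theta/4$ fraction of the first $2^jt_0$ rounds contain one with probability at most $2k^2/(\theta M)$. Take a union bound over $0\le j\le\lceil\log_2(H/t_0)\rceil$. Except with probability $\zeta/2$, for every $t\in[t_0,H]$ at most $\theta t/2$ rounds before $t$ contain a replacement.

Mark as regular the rounds with neither a trailing proposal nor a replacement. □

The next lemma describes how the top rank resolves a near tie.

**Lemma 2.** *Consider a static population in which class $c$ is relevant with probability $p_c$, where $p_1>p_2\ge p_c$ for all $c>2$. Let $\delta=p_1-p_2$ and $\tau=\lfloor1/(2\eta\delta)\rfloor$. Suppose $\rho>m$ and $\tau\le H\le T$ satisfy $\eta^2(2n+\rho)H\le1/2$. Then RBA with Exp3 has the following properties.*

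*(a) With probability at least $1-em/\rho-e^{-\tau/(16\rho)}$, we have $N_1(2,\tau)\ge\tau/(4\rho)$.*

*(b) There is an event $\mathcal E$ of probability at least $1-em/\rho$ such that, for each integer $V\le H$, the number $F$ of rounds in $[V,H)$ in which rank 1 does not display class 1 satisfies*
$$\mathbf E[F\mathbf 1_{\mathcal E}]\le\frac{me^{-\eta\delta V}+2\eta^2\rho(2n+\rho)H}{\eta\delta}.$$

*Proof.* Fix $c\in\{1,2\}$. Let $W^c$ be the total weight of class $c$ in $\mathsf{MAB}_1$, and let $\Phi_t=W/W^c$ in round $t$, so that $\Phi_0=m$. Let $\bar p_t$ be the average relevance probability of a document under the distribution $w/W$.

In one round, $W$ is multiplied by $1+U$, where $U=\sum_d\frac{w(d)}W(e^{\eta\hat f(d)}-1)\ge0$. By Jensen's inequality, $W^c$ is multiplied by at least $e^{\eta Z}$, where $Z=\sum_{d\in c}\frac{w(d)}{W^c}\hat f(d)\ge0$. Since $x(d)\ge w(d)/(2W)$, conditionally on the past,
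$$\mathbf EU\le\eta\bar p_t+2n\eta^2,\qquad \mathbf EZ=p_c,\qquad \mathbf EZ^2\le2\Phi_t.$$
Using $(1+U)e^{-\eta Z}\le U+1-\eta Z+\eta^2Z^2/2$, we obtain
$$\mathbf E[\Phi_{t+1}\mid\text{past}]\le\Phi_t\big(1+\eta(\bar p_t-p_c)+\eta^2(2n+\Phi_t)\big).\tag{2}$$
Let $\sigma$ be the first $t$ with $\Phi_t\ge\rho$.

For (a), take $c=2$. Before $\sigma$, the factor in (2) is at most $1+\kappa$, where $\kappa=\eta\delta+\eta^2(2n+\rho)$ and $\kappa\tau\le1$. Ville's inequality for the stopped process $\Phi_t(1+\kappa)^{-t}$ gives $\Pr[\sigma\le\tau]\le em/\rho$. Before $\sigma$, class 2 is displayed with conditional probability at least $1/(2\rho)$. Coupling with a binomial variable and applying the Chernoff bound gives (a).

For (b), take $c=1$ and $\mathcal E=\{\sigma>H\}$. Now $\bar p_t-p_1\le-\delta(1-1/\Phi_t)\le0$, so the same argument gives $\Pr[\mathcal E]\ge1-em/\rho$. Put $y_t=\mathbf E[(\Phi_t-1)\mathbf 1\{\sigma>t\}]$. By (2),
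$$y_{t+1}\le(1-\eta\delta)y_t+\eta^2\rho(2n+\rho),$$
and hence $y_t\le m(1-\eta\delta)^t+\eta\rho(2n+\rho)/\delta$. The probability that $\sigma>t$ and rank 1 does not display class 1 in round $t$ is at most $y_t+n\eta$. Summing over $t\in[V,H)$ gives (b). □

### 5.3. A Matching Lower Bound

In this subsection, $Q$ is an integer larger than a suitable absolute constant. We call the popularities *$Q$-admissible* if $k\ge3$ and:

- $p_m\ge1/Q$, and $a_j\ge20$ for all $j\le k$.
- $p_2-p_3\ge Q^{-5}$, and $p_j-p_{j+1}\ge1/Q$ for $3\le j<m$.

These conditions imply $k<m\le Q$, and $a_j\le Q$ for $j\ge3$.

The next lemma is deterministic. Its proof follows the mechanism described in the introduction, with one complication. The uncontrolled rounds before $t_0$ are also amplified from rank to rank, and we must show that their effect never catches up with the error we are tracking.

**Lemma 3.** *Let the popularities be $Q$-admissible, allowing topic 1 to have popularity below $p_1$ in some rounds. Consider a $(Q^{-8},t_0,H)$-regular run with $t_0\ge Q^8$. Suppose rank 1 displays topic 1 in every regular round of $[V_1,H)$, for an integer $V_1$. Let $D_1=N_1(2,V_1)$, and assume*
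$$D_1\ge4Q^{13}t_0,\qquad a_2D_1\ge10V_1,\qquad H\ge2V_1a_2\cdots a_k.$$
*Then $N_k(k+1,H)\ge\frac12Q^{-4}D_1a_2\cdots a_k$.*

*Proof.* Put $\theta=Q^{-8}$, $\epsilon=Q^{-2}$ and $\Delta=Q^{-5}$, so that $\theta\le\epsilon\Delta/10$. All rounds mentioned below precede $H$. For $c\ge2$,
$$S_{i+1}(c,t)=p_c\,(t-N_i(c,t)).$$
For $c=1$ the right side is an upper bound.

*The effect of the early rounds.* Let $s_1=t_0$, and $s_{i+1}=(1+\epsilon)a_{i+2}s_i$ for $i\le k-2$. We claim that for $i<k$, in regular rounds $t\ge s_i$, the top $i$ ranks display only topics from $\{1,\dots,i+1\}$.

For $i=1$ this holds because topic 2 leads every later topic by at least $\Delta t$. Suppose it holds for $i$, and let $t\ge s_{i+1}$. Then $N_i(i+2,t)\le s_i+1+\theta t\le s_i+2\theta t$. At rank $i+1$, topic $i+2$ therefore leads every later topic by at least
$$(p_{i+2}-p_{i+3})(t-a_{i+2}s_i)-2\theta t\ge(\epsilon\Delta/2-2\theta)t>\theta t.$$
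This proves the claim. Note also that
$$s_i\le2Qt_0\,a_2\cdots a_i.\tag{3}$$

*The induction.* We construct integers $V_1,\dots,V_k\le H$ with $V_{i+1}\ge10V_i$. Writing $D_i=N_i(i+1,V_i)$, they will satisfy:

1. Rank $i$ displays topic $i$ in every regular round $t\ge V_i$.
2. $V_i\le(1+2\epsilon)^{i-1}V_1a_2\cdots a_i$ and $D_i\ge\frac12Q^{-4}D_1a_2\cdots a_i$.
3. $V_i\le\frac32D_i$ if $i\ge2$.

These hold for $i=1$. Suppose they hold up to some $i<k$, and set $u=a_{i+1}D_i$. Then $u\ge10V_i$, by assumption if $i=1$ and by property 3 otherwise. By (3) and property 2, $s_i\le\theta D_i\le\theta V_i$.

For $t\ge V_i$, the scores $S(c)=S_{i+1}(c,t)$ therefore satisfy
$$\begin{aligned}
S(c)&\le p_iV_i+\theta t&&(c\le i),\\
p_{i+1}(t-D_i)-\theta t\le S(i+1)&\le p_{i+1}(t-D_i),\\
p_{i+2}t-3\theta t\le S(i+2)&\le p_{i+2}t,\\
S(c)&\le(p_{i+2}-\Delta)t&&(c\ge i+3).
\end{aligned}$$
The first line uses $p_cV_c\le p_iV_i$, which holds because $V_{j+1}\ge10V_j$ and $p_j/p_{j+1}\le20/19$.

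If $t\ge2V_i$, then $p_iV_i\le0.6\,p_{i+2}t$. So every topic other than $i+1$ and $i+2$ trails. To compare these two, observe that
$$p_{i+1}(t-D_i)-p_{i+2}t=(p_{i+1}-p_{i+2})(t-u).$$
Topic $i+2$ thus leads by at least $(\epsilon\Delta-3\theta)t$ when $t\le(1-\epsilon)u$. Topic $i+1$ leads by at least $(\epsilon\Delta/2-\theta)t$ when $t\ge(1+\epsilon)u$. Both margins exceed $\theta t$.

Set $V_{i+1}=\lceil(1+\epsilon)u\rceil\le(1+2\epsilon)u$. Property 1 follows. Since $D_i\le V_i$, so does the upper bound in property 2, and hence $V_{i+1}\le H$.

Rank $i+1$ displays topic $i+2$ in every regular round of $[2V_i,(1-\epsilon)u]$. Therefore
$$D_{i+1}\ge(1-\epsilon)u-2V_i-\theta V_{i+1}\ge(1-2\epsilon)u-2V_i\ge0.78u.\tag{4}$$
This gives property 3. If $i\ge2$, then $2V_i\le3u/a_{i+1}$, and (4) yields
$$D_{i+1}\ge\Big(1-2\epsilon-\frac3{a_{i+1}}\Big)u\ge(1-3\epsilon)\Big(\frac{p_{i+2}}{p_{i+1}}\Big)^4a_{i+1}D_i.\tag{5}$$
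Here we used $1-3\gamma\ge(1-\gamma)^4$ for $0\le\gamma\le1/20$.

Apply (4) to the first step and (5) to all later steps. The popularity ratios telescope to at least $Q^{-4}$, and $0.78(1-3\epsilon)^k\ge1/2$. This gives the lower bound in property 2 and completes the induction. The lemma follows since $N_k(k+1,H)\ge D_k$. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider a static topic model with $Q$-admissible popularities, $p_1-p_2=Q^{-41}$, $p_2-p_3=Q^{-5}$, and $M=Q^{12}$ documents per topic. For every $T\ge Q^C\Lambda^2$, RBA with Exp3 satisfies*
$$Q^{-8}\,\Lambda\sqrt{nT\ln n}\;\le\;\mathrm{Reg}\;\le\;3\,\Lambda\sqrt{nT\ln n}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, let $\delta=Q^{-41}$, $\theta=Q^{-8}$, $\rho=Q^2$, and
$$t_0=\lceil Q^{25}/\eta\rceil,\qquad V_1=\lceil Q/(\eta\delta)\rceil,\qquad H=\lceil2V_1a_2\cdots a_k\rceil.$$
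We have $n\le Q^{13}$, $H\le Q^{O(1)}\Lambda/\eta$ and $\eta\le Q^{-C/2}/\Lambda$. By choosing $C$ large, we make both $\eta$ and $\eta^2H$ smaller than any fixed power of $1/Q$ that we need. In particular $H\le1/(2n\eta^2)\le T$.

Since $\log(H/t_0)=O(Q\log Q)$, Lemma 1 applies with $\theta/2$ in place of $\theta$ and $\zeta=1/10$.

The bound in Lemma 2(b), with $V=V_1$, is at most $1/\eta$. So with probability $1-O(1/Q)$, at most $\theta t_0/2$ rounds of $[V_1,H)$ lack topic 1 at rank 1. Unmarking these rounds leaves a $(\theta,t_0,H)$-regular run.

By Lemma 2(a), with probability $1-O(1/Q)$,
$$D_1\ge\frac1{9Q^2\eta\delta}.$$
This implies $D_1\ge4Q^{13}t_0$. As $a_2\ge Q^4$, it also implies $a_2D_1\ge10V_1$. Thus all the hypotheses of Lemma 3 hold with probability at least $1/2$.

Every round contributes nonnegative expected regret. A round that displays topic $k+1$ contributes at least $p_k-p_{k+1}=p_k/a_k$. Using $a_1\le1/\delta$ and $p_k\ge1/Q$,
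$$\mathrm{Reg}\ge\frac12\cdot\frac{p_k}{a_k}\cdot\frac{a_2\cdots a_k}{18Q^6\eta\delta}\ge\frac{\Lambda}{36Q^7\eta}\ge Q^{-8}\Lambda\sqrt{nT\ln n}.\qquad\square$$

As an example, take $m=k+1$ and $Q=k^3$. Let $p_j$ be proportional to $1/(j+20)$ for $j\ge3$, with $p_1$ and $p_2$ as in the theorem. For large $k$ these popularities are admissible, and $a_j=j+21$ for $j\ge3$. Hence $k!\le\Lambda\le k!\,k^{O(1)}$. At the horizon $T=\lceil Q^C\Lambda^2\rceil$, which exceeds $(k!)^2$, the regret *per round* is still at least $k^{-O(1)}$. Yet the number of documents and all the inverse gaps are polynomial in $k$.

The near ties serve only to create the first error. A single change in the collection has the same effect, for any learner whose runs are regular.

**Theorem 3.** *Let the popularities be $Q$-admissible, with all gaps at least $1/Q$. Suppose users of topic 1 find nothing relevant during the first $\tau$ rounds, where $\tau\ge Q^{13}t_0$ and $t_0\ge Q^8$. Then every $(Q^{-8},t_0,H)$-regular run with $H\ge3\tau a_1\cdots a_k$ displays topic $k+1$ in at least $\frac13Q^{-4}\tau a_1\cdots a_k$ rounds.*

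*Proof.* At rank 1, topic 1 has score $p_1\max(t-\tau,0)$, and each other topic $c$ has score $p_ct$. Let $u=a_1\tau$ and $\epsilon=Q^{-2}$. Comparing these scores as in Lemma 3, rank 1 displays topic 2 in the regular rounds of $[1,(1-\epsilon)u]$. It displays topic 1 in the regular rounds from $V_1=\lceil(1+\epsilon)u\rceil$ on. Thus $D_1\ge0.9u$ and $V_1\le1.1u$, and Lemma 3 applies. □

### 5.4. The Ratio $1-1/e$ Can Persist

Lemma 3 exhibits only one wrong document. We now let a delayed decision control most of the ranking.

**Theorem 4.** *Fix $\epsilon\in(0,1/2)$. For all sufficiently large $k$ there is a static population over $n=k^{O(1/\epsilon)}$ documents, with at most two relevant classes per user, such that:*

*(a) The greedy ranking satisfies every user, so $OPT=T$. At each of its steps, the best class has a gain at least $k^{-O(1/\epsilon)}$ larger than every other class.*

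*(b) For every horizon $T\in[k^{13k},k^{24k}]$, RBA with Exp3 has expected payoff at most $(1-1/e+\epsilon)\,OPT$.*

*Proof.* Let $\ell=\lfloor\epsilon k/10\rfloor$, $h=k-\ell-1$ and $q=1-1/h$. Define
$$\beta=k^{-4},\quad K=k^6,\quad\varphi=\frac1{4k^2},\quad\Gamma=K^{\lceil2k/(\ell-1)\rceil},\quad\alpha=\frac{\beta\varphi}{2\Gamma},\quad\theta=\frac\alpha{10}.$$
Each of these six numbers and its reciprocal is at most $k^{O(1/\epsilon)}$.

The classes are a *chain* $u_1,v_1,\dots,u_\ell,v_\ell,z$, *rows* $r_1,\dots,r_h$, and *columns* $c_1,\dots,c_h$. Each has $M=\lceil k^5/\theta\rceil$ documents. Writing $\omega_j=2/h+(\ell+1-j)/k^2$, the users are as follows.

| Relevant classes | Weight | Range |
|---|---|---|
| $u_j,v_j$ | $\omega_j$ | $j\le\ell$ |
| $z$ | $\omega_{\ell+1}$ | |
| $u_j,v_{j+1}$ | $\beta$ | $j<\ell$ |
| $u_\ell,c_j$ | $\beta/h$ | $j\le h$ |
| $v_1,z$ | $\beta-\theta^6$ | |
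| $v_j,z$ | $\beta-\alpha$ | $2\le j\le\ell$ |
| $r_i,c_j$ | $q^{j-1}/h^2$ | $i,j\le h$ |
| $r_i$ | $q^h/h+(h+1-i)\beta/(2h^2)$ | $i\le h$ |

The last two lines are a perturbation of the standard tight example for greedy (see Hochbaum & Pathria, 1998), and have total weight $1+O(\beta)$. Probabilities are weights divided by the total weight $Z$, which lies in $[1,1+\epsilon]$.

Call a prefix of the ranking *orderly* if it displays $u_j$ or $v_j$ at each rank $j\le\ell$ that it contains, and $z$ at rank $\ell+1$ if it contains that rank. The table gives three facts, with gains measured in weight.

**(F1)** Below an orderly prefix, at rank $j\le\ell$, class $u_j$ has gain $\omega_j+\beta$. Every class other than $u_j$ and $v_j$ has gain at most $\omega_j-1/(2k^2)$. At rank $\ell+1$, class $z$ beats every other class by at least $1/(2k^2)$.

**(F2)** At rank 1, class $u_1$ beats $v_1$ by $\theta^6$. Below an orderly prefix, at rank $2\le j\le\ell$, the gain of $v_j$ minus the gain of $u_j$ is $\beta\,\mathbf 1\{v_{j-1}\text{ displayed}\}-\alpha$.

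**(F3)** Below an orderly prefix ending in $v_\ell,z$ and followed by $c_1,\dots,c_{j-1}$, column $c_j$ has gain $(q^{j-1}+\beta)/h$. Every other class has gain at most $(q^{j-1}+\beta/2)/h$.

By (F1) and (F2), greedy begins with $u_1,\dots,u_\ell,z$. After that, each column has gain at most $1/h$, while each unselected row $r_i$ has gain $1/h+(h+1-i)\beta/(2h^2)$. So greedy continues with $r_1,\dots,r_h$, and this ranking covers every user. All margins are at least $\theta^6$ in weight, which proves (a).

For (b), let $t_0=\lceil\theta^{-4}/\eta\rceil$ and $\tau=\lfloor Z/(2\eta\theta^6)\rfloor$. Then
$$\tau\ge Kt_0/\theta,\qquad\sqrt T\le\tau\le k^{O(1/\epsilon)}\sqrt T.$$
Since $\eta\le k^{-6k}$, Lemma 1 applies with $H=T$ and $\zeta=1/k$. Lemma 2(a) applies with $H=\tau$ and $\rho=k^2$. So with probability $1-o(1)$, the run is $(\theta,t_0,T)$-regular and rank 1 displays $v_1$ in at least $\varphi\tau$ of the first $\tau$ rounds. Fix such a run.

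*Settling.* Let $\kappa=k^{-5}/4$. The margins in (F1) and (F3), divided by $Z$, are at least $\kappa$. Suppose that at some rank, one class has gain at least $\kappa$ more than another in all regular rounds from an integer time $s\ge t_0$ on. For $t\ge Ks$ its score then leads by at least
$$\kappa t-2(s+\theta t)>\theta t,$$
so the second class trails. By (F1) and induction, for $j\le\ell+1$ the top $j$ ranks are orderly in all regular rounds from $s_j=K^jt_0$ on.

*The chain.* Let $L_j=K^{j-1}\tau$ and $U_j=\Gamma^{j-1}\tau$, so that $s_j\le\theta L_j$ and $L_j\le U_j$. We claim that for $j\le\ell$ and $t\in[L_j,T]$, rank $j$ displays $v_j$ in at least $\varphi\min(t,U_j)$ rounds before $t$.

This holds for $j=1$. Suppose it holds for some $j<\ell$, and let $L_j\le t<\min(U_{j+1},T)$. In all but $2\theta t$ of the rounds before $t$, the top $j$ ranks are orderly. Also $\min(t,U_j)\ge t/\Gamma$. By (F2),
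$$Z\big(S_{j+1}(v_{j+1},t)-S_{j+1}(u_{j+1},t)\big)\ge\frac{\beta\varphi t}\Gamma-\alpha t-6\theta t=4\theta t.$$
Thus $u_{j+1}$ trails. As $L_j\ge s_{j+1}$, rank $j+1$ displays $v_{j+1}$ in every regular round of $[L_j,U_{j+1})$. For $t\in[L_{j+1},T]$ and $t'=\min(t,U_{j+1})$, this accounts for at least $t'-L_j-\theta t'\ge\varphi t'$ rounds. The claim follows.

*The columns.* We have $U_\ell\ge K^{2k}\sqrt T\ge T$. Hence every regular round from $L_\ell$ on begins with an orderly prefix ending in $v_\ell,z$. Apply the settling argument $h$ times, now with (F3). In every regular round from $K^hL_\ell$ on, the last $h$ ranks display $c_1,\dots,c_h$.

Finally, $K^hL_\ell\le k^{6k+O(1/\epsilon)}\sqrt T=o(T)$. So with probability $1-o(1)$, no row is displayed in $(1-o(1))T$ rounds. In each such round, the users in the last line of the table find nothing relevant. Their probability is at least $q^h/Z\ge1/e-\epsilon/2$, which proves (b). □

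Consequently, RBA with Exp3 admits no guarantee of the form
$$(1-1/e+c)\,OPT-\mathrm{poly}(n,k,1/\text{margin})\,T^{1-c}$$
with a constant $c>0$, even on static populations where greedy is optimal. These populations are not hard to learn. By Hoeffding's inequality and a union bound, the Ranked Explore and Commit algorithm of Radlinski et al. finds the greedy ranking with high probability from $k^{O(1/\epsilon)}$ users.

### 5.5. Analysis of the Sorted Bandits Algorithm

Sorting guarantees that the $j$th document of a topic is never preceded by more than $j-1$ documents of that topic. However poor the earlier rankings were, the first documents of each topic are therefore not undervalued.

**Theorem 5.** *In the noisy topic model with $\nu$ known, run Sorted Bandits with*
$$\eta=\min\Big\{\frac k{2n},\;k\sqrt{\frac{\ln(en/k)}{5nT}}\Big\}.$$
*For every partition into topics and every fixed sequence of users, $\mathrm{Reg}\le5\sqrt{nT\ln(en/k)}$.*

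*Proof.* If the first term attains the minimum, the claimed bound exceeds $T$. So assume that the second does.

Define $r\in[0,1]$ by $1-p_R=(1-\nu)(1-r)$. A ranking with $j$ on-topic documents is clicked with probability $1-(1-\nu)^k(1-r)^j$. Subtracting the constant $1-(1-\nu)^k$ leaves the *net payoff*
$$(1-\nu)^k\big(1-(1-r)^j\big)\in[0,1].$$
It suffices to bound the regret in net payoff.

Condition on the displayed ranking. An off-topic document has $\mathbf EY_d=0$. An on-topic document with $j'$ on-topic documents above it has
$$\mathbf EY_d=(1-\nu)^k\,r(1-r)^{j'}.\tag{6}$$
Hence $\sum_d\mathbf EY_d$ is the net payoff.

Rank $i$ is reached with probability at most $(1-\nu)^{i-1}$. If its document is then clicked with probability $\pi\ge\nu$, the second moment of $\mathbf 1\{\text{clicked}\}-\nu$ is at most $\pi=(\pi-\nu)+\nu$. Therefore
$$\mathbf EY_d^2\le\mathbf EY_d+\nu(1-\nu)^{k-1}\le\mathbf EY_d+1/k.\tag{7}$$

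Let $\hat Y_{td}=Y_d/x_d$ in round $t$. Write
$$G_d=\mathbf E\sum_t\hat Y_{td}\ge0,\qquad V=\mathbf E\sum_{t,d}x_{td}\hat Y_{td}^2,$$
and let $A\le T$ be the algorithm's expected total net payoff. By (7), $V\le\sum_dG_d+nT/k$.

Since $|\eta\hat Y_{td}|\le1$, for every $y\in X$,
$$\mathrm{KL}(y,x_t)-\mathrm{KL}(y,\tilde x_t)\ge\eta\langle y-x_t,\hat Y_t\rangle-\eta^2\sum_dx_{td}\hat Y_{td}^2.$$
Projection onto $X$ does not increase $\mathrm{KL}(y,\cdot)$. Summing over rounds and taking expectations,
$$\langle y,G\rangle\le A+\mathrm{KL}(y,x_0)/\eta+\eta V.\tag{8}$$
Taking $y=x_0$ gives $\sum_dG_d\le(n/k)(T+\eta V)$. As $\eta\le k/(2n)$, it follows that $V\le4nT/k$.

Let $B^*$ be an optimal set, with total net payoff $A^*\le T$. Payoff depends only on the number of documents from each topic. We may thus assume that $B^*$ uses the lowest-indexed documents of each topic. Whenever the $j$th document of the user's topic is displayed, (6) holds with $j'\le j-1$. Summing over $B^*$ and over rounds gives $\sum_{d\in B^*}G_d\ge A^*$.

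Now apply (8) to $y=(1-n\eta/k)\mathbf 1_{B^*}+\eta\mathbf 1\in X$, for which $\mathrm{KL}(y,x_0)\le k\ln(n/k)$. We obtain
$$A^*-A\le\frac{k\ln(n/k)}\eta+\frac{5\eta nT}k\le5\sqrt{nT\ln(en/k)}.\qquad\square$$

## 6. Conclusions and Extensions

We have shown that low regret at every rank need not give fast convergence to the greedy ranking. On the topic populations of Theorem 2, each rank multiplies the regret of RBA with Exp3 by about $p_j/(p_j-p_{j+1})$, while Sorted Bandits avoids this product. With two classes per user, the ratio $1-1/e$ can persist at exponentially long horizons on populations that are otherwise easy to learn.

The lower bounds are asymptotic, and we have not optimized their polynomial factors. They rely on the bandits following cumulative scores, so they do not cover UCB1 or learners that forget old rewards. Sorted Bandits is analyzed only in the topic model and, unlike RBA, carries no guarantee for prefixes of the ranking. It remains to determine whether Theorem 2 holds for a pure Zipf law, without near ties at the top.
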